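# The optimal modulus of continuity of the value function of the hybrid optimal control problem with reach time to a target set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the discounted hybrid control problem with an autonomous jump set $A$, a controlled jump set $C$ and a target $\Gamma$. These are mutually separated closed sets, not assumed smooth. The vector field is bounded and Lipschitz and the transition map is Lipschitz. The costs are uniformly continuous, all but the controlled jump cost are bounded, and the jump costs have a positive lower bound.

Transversality is replaced by two conditions on hitting times, both necessary if the value function $V$ is to be uniformly continuous for all jump data and costs. Under these conditions we prove that $V$ is uniformly continuous whenever it is bounded. No semicontinuity is assumed on $\partial\Gamma$, and the destination set may meet $A$. If the transition map has relatively compact range, $V$ is bounded exactly when a non-Zeno trajectory starts from every point.

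For Hölder data we find the best Hölder exponent of $V$ in the transversal case, and the best logarithmic modulus when the hitting time is only Hölder. A bounded $V$ is also the unique bounded viscosity solution of the quasi-variational inequality.

## 1. Introduction

In a hybrid control system, motion along a controlled differential equation alternates with jumps. The regularity of the value function depends on how fast neighbouring trajectories separate, and every jump can add to this separation.

In [7], Branicky, Borkar and Mitter proposed the model used here. The state must jump on a set $A$, may jump on a set $C$, and lands in a set $D$. A related model was treated by Bensoussan and Menaldi [6].

In [10], Dharmatti and Ramaswamy proved local Hölder continuity and uniqueness for the infinite horizon problem. Barles, Dharmatti and Ramaswamy [4] extended continuity and comparison to unbounded costs. Both papers require $C^2$ boundaries, transversality of every controlled velocity to these boundaries, and $d(A,D)>0$. The last condition imposes a minimal time between autonomous jumps. Numerical methods for the model are analysed in [11, 12]. Qualitative continuity results for hybrid inclusions are given in [1].

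In [15], Ho, O and Hwang added a target $\Gamma$ with a terminal cost. Their Theorem 4 keeps the three requirements above and asserts local Hölder continuity of $V$, provided $V$ is lower semicontinuous on $\partial\Gamma$.

Our aim is to remove this proviso and the three requirements, and to find the best modulus of continuity. We assume instead that all trajectories starting near $A\cup\Gamma$ hit it soon, and that $C$ can be reached soon from nearby points. Under the standing assumptions of section 2, a bounded $V$ is then uniformly continuous.

To describe the modulus, let $\lambda$ be the discount factor and $F$ the bound of the vector field. Let $L$ and $G$ be the Lipschitz constants of the vector field and of the transition map. Suppose that the costs and the time needed to reach $C$ satisfy Lipschitz bounds. If the normal speed into $A\cup\Gamma$ is at least $\xi>0$, we obtain the exponent
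$$\alpha=\frac{\lambda}{L+\tau^{-1}\log^+(GF/\xi)}.$$
That is, $V$ is $\alpha$-Hölder if $\alpha<1$ and Lipschitz if $\alpha>1$. If the hitting time from distance $r$ is only $O(r^{1/m})$ with $m>1$, as at a tangential crossing of order $m$, we obtain the modulus
$$(\log(1/r))^{-\lambda\tau/\log m}.$$
Here $\tau$ is the larger of the least travel time from $D$ to $A$ and a positive time determined by the costs. Examples show that neither exponent can be increased (the first for any $\xi<F$). When $GF\le\xi$, the first is the classical exponent $\lambda/L$ for problems without jumps [3, Chapter III].

The proof differs from those of [10, 15] in two ways. First, each of the two trajectories runs on its own clock. A jump then multiplies their distance by essentially $GF/\xi$, instead of the factor $G+2(1+G)F/\xi$ of [15, Theorem 3]. For a smooth flow, $F/\xi$ is the familiar norm of the projection in the derivative of a Poincaré map. We obtain it for closed sets and measurable controls.

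Second, the jump costs force nearly optimal trajectories to have an average dwell time in the sense of Hespanha and Morse [14]. This replaces the assumption $d(A,D)>0$. The geometric decay behind it is akin to the estimate of Hanouzet and Joly [13] in impulse control.

Section 2 gives the model and the assumptions. Section 3 contains the main result, Theorem 4, and the criterion for boundedness. Section 4 proves sharpness. Sections 5 and 6 carry the viscosity characterization over to the present setting.

## 2. Mathematical preliminaries

The state space $\Omega$ is the disjoint union of countably many closed sets $\Omega_i\subset\mathbb R^{d_i}$, called modes. We omit the discrete variable and put $|x-z|=\infty$ for points in different modes. Given $A,C,D,\Gamma\subset\Omega$, write
$$S=A\cup\Gamma,\qquad O=\Omega\setminus S .$$
Let $\mathcal U$ be the set of measurable maps $u:[0,\infty)\to U$. In $O$ the state obeys
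$$\dot y(t)=f(y(t),u(t)),\qquad y(0)=x. \tag{2.1}$$
The solution $y_x(t,u)$ is considered up to its first hitting time $t(x,u)\in[0,\infty]$ of $S$. Thus $t(x,u)=0$ for $x\in S$.

At $y\in A$ the state must jump to $g(y,v)\in D$, where $v\in V_1$ is chosen at each jump. At $y\in C$ it may jump to any $y'\in D$. On $\Gamma$ it stops. These rules also apply at time $0$ and just after a jump, so several jumps may occur at one instant.

A trajectory is *admissible*, or non-Zeno, if it has finitely many jumps in each bounded time interval and either reaches $\Gamma$ or runs forever. Its cost is
$$J=\int_0^{t_\Gamma}e^{-\lambda t}K(y,u)\,dt+\sum_k e^{-\lambda t_k}C_a(a_k,v_k)+\sum_k e^{-\lambda s_k}C_c(y_k,y_k')+e^{-\lambda t_\Gamma}h(y(t_\Gamma)).$$
Here $\lambda>0$, the autonomous jumps occur at times $t_1\le t_2\le\cdots$ from the points $a_k$, and the controlled jumps $y_k\to y_k'$ occur at times $s_k$. The reach time is $t_\Gamma$, and the last term is absent if $t_\Gamma=\infty$.

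The value $V(x)$ is the infimum of $J$ over admissible trajectories from $x$, with $\inf\emptyset=+\infty$. If a piece of trajectory with finitely many jumps leads from $x$ to $y$ in time $t$, concatenation gives
$$V(x)\le(\text{cost of the piece})+e^{-\lambda t}V(y). \tag{2.2}$$

A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes at $0$. All constants and moduli below are independent of the mode.

$(A_1)$ The sets $A,C,D,\Gamma$ are closed, $D\ne\emptyset$, and $\partial\Omega_i\subset S$ for all $i$. The mutual distances of $A$, $C$ and $\Gamma$ are at least $\beta>0$.

$(A_2)$ $U$ and $V_1$ are nonempty compact metric spaces. The maps $f$ and $g:A\times V_1\to D$ are continuous, and Lipschitz in the state with constants $L>0$ and $G>0$. Also $|f|\le F$ with $F>0$.

$(A_3)$ $K$, $C_a$ and $h$ are bounded and continuous, $K,h\ge0$, and $C_a,C_c\ge c>0$.

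$(A_4)$ At distances at most $\beta$, the functions $K(\cdot,u)$, $C_a(\cdot,v)$, $C_c(\cdot,y')$ and $h$ have a common modulus of continuity $\omega$. We take $\omega(s)\ge s$.

$(A_5)$ There is a modulus $\sigma$ such that $t(x,u)\le\sigma(d(x,S))$ for all $u\in\mathcal U$ whenever $d(x,S)<\beta$.

$(A_6)$ There is a modulus $\sigma_C$ such that, whenever $d(x,C)<\beta$, some solution of (2.1) reaches $C$ within time $\sigma_C(d(x,C))$.

The number $\beta$ may be decreased at will. The condition $K,h\ge0$ is a normalization, since adding $\lambda b$ to $K$ and $b$ to $h$ adds $b$ to $J$. By $(A_1)$, each $O\cap\Omega_i$ is open in $\mathbb R^{d_i}$ and its boundary lies in $S$. We collect the moduli in
$$\mu(s)=\omega\big(s+\sigma(s)+\sigma_C(s)\big).$$

Some results use the following form of transversality, which needs no smoothness.

$(T)$ There is $\xi\in(0,F]$ such that $f(p,u)\cdot(y-p)\le-\xi|y-p|$ whenever $u\in U$, $y\in O$, and $p$ is a point of $S$ nearest to $y$.

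*Remark 1. Theorem 1 shows that $(T)$ implies $(A_5)$ with $\sigma(s)=2s/\xi$, after decreasing $\beta$. By the same argument, the analogous condition on $C$ implies $(A_6)$ with $\sigma_C(s)=2s/\xi$.*

Finally we define the time $\tau$. Let $\tau_0\in[0,\infty]$ be the infimum of the times in which solutions of (2.1) go from $D$ to $A$. Then $\tau_0\ge d(A,D)/F$. If $V$ is bounded, fix $\bar V>c$ with $V\le\bar V$, and put
$$\tau_1=\frac1\lambda\log\frac{\bar V}{\bar V-c}>0 .$$
From now on $\tau$ is any finite number with $0<\tau\le\max\{\tau_0,\tau_1\}$.

The letter $B$ denotes constants that depend only on the data, $\bar V$ and $\tau$. We write $a\wedge b=\min\{a,b\}$.

## 3. Continuity of the value function

We begin with a single hit. Let $a\in S$, $x\in\Omega$, $r=|x-a|<\beta$ and $u\in\mathcal U$. Put $\bar x=y_x(t(x,u),u)$. By $(A_5)$, the whole arc from $x$ to $\bar x$ stays within
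$$\Phi(r):=r+F\sigma(r) \tag{3.1}$$
of $a$. Under transversality there is a sharper estimate.

**Theorem 1:** Assume $(A_1)$, $(A_2)$ and $(T)$. Put $Q=1+2F/\xi$ and $\kappa=8LQ/\xi$. If $a\in S$ and $r=|x-a|\le1/\kappa$, then for every $u\in\mathcal U$
$$t(x,u)\le\frac{2r}{\xi},\qquad |\bar x-a|\le\frac F\xi\,r\,e^{\kappa r}. \tag{3.2}$$

**(Proof)** We may assume $x\in O$. In the mode of $x$, let $\ell(y)$ be the distance from $y\in\mathbb R^{d_i}$ to the complement of $O$. For $y\in O$ it equals $d(y,S)$.

Let $y(\cdot)$ be a Lipschitz curve with $y(t)\in O$, and let $p\in S$ be nearest to $y(t)$. We have $\ell\le|\cdot-p|$, with equality at $y(t)$. So, whenever the derivatives exist,
$$\frac{d}{dt}\ell(y(t))=\dot y(t)\cdot\eta,\qquad \eta=\frac{y(t)-p}{|y(t)-p|}. \tag{3.3}$$
Along $y_x(\cdot,u)$ this gives $\dot\ell\le-\xi+L\ell$ almost everywhere. Since $\ell(x)\le r\le\xi/(2L)$, it follows that $\dot\ell\le-\xi/2$. Hence $s:=t(x,u)\le2r/\xi$, and the arc stays within $Qr$ of $a$.

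Put $w=\bar x-a$, which we may assume nonzero. Let $q=(\bar x-x)/s$ be the mean velocity. Then $|q|\le F$ and $w-sq=x-a$.

As $\bar x\in\partial O$, we can take $x'\in O$ near $\bar x$ with $|x'-a|\le\frac32Qr$. On the segment from $a$ to $x'$, the function $\ell$ goes from $0$ to a positive value. So it has a positive derivative at some point $y'\in O$ of the segment.

Let $p$ and $\eta$ correspond to $y'$ as in (3.3). Then $(x'-a)\cdot\eta>0$ and $|p-a|\le2|y'-a|\le3Qr$. The arc is therefore within $4Qr$ of $p$. Averaging $(T)$ along the arc gives
$$q\cdot\eta\le-\xi',\qquad \xi':=\xi-4LQr=\xi(1-\kappa r/2)\ge\xi e^{-\kappa r}.$$
Let $x'\to\bar x$ and pass to a subsequence. We obtain a unit vector $\eta$ with $w\cdot\eta\ge0$ and $q\cdot\eta\le-\xi'$. Consequently $|tw-q|\ge\xi'$ for all $t\ge0$.

For $t=s|q|^2/|w|^2$, expanding the squares shows that $|w-sq|/|w|=|tw-q|/|q|$. Therefore $r/|w|\ge\xi'/F$, which proves (3.2). □

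Next we count the jumps of a nearly optimal trajectory.

**Theorem 2:** Assume $(A_1)$–$(A_3)$ and that $V$ is bounded. Let $T>0$, and consider an admissible trajectory from $z$ with
$$J\le V(z)+\varepsilon,\qquad\varepsilon=\tfrac c2e^{-\lambda(T+1)}. \tag{3.4}$$
Its autonomous jump times $t_k\le T+1$ satisfy
$$k\le N_0+\frac{t_k}{\tau},\qquad N_0=1+\frac{\log(2\bar V/c)}{\lambda\tau}. \tag{3.5}$$
Moreover, at most $N_1=2\bar Ve^\lambda/c$ of these jumps occur in any closed interval of length one.

**(Proof)** Let $R_k$ be the part of $J$ incurred from the $k$th autonomous jump on, including that jump. By (2.2) and (3.4),
$$ce^{-\lambda t_k}\le R_k\le\bar Ve^{-\lambda t_k}+\varepsilon. \tag{3.6}$$
Suppose $t_k\le T+1$ and $t_{k+n-1}\le t_k+1$. Then $nce^{-\lambda(t_k+1)}\le R_k\le2\bar Ve^{-\lambda t_k}$, so $n\le N_1$.

Between two autonomous jumps, the last arc leads from $D$ to $A$. Hence $t_{k+1}-t_k\ge\tau_0$, which proves (3.5) if $\tau\le\tau_0$.

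Otherwise $\tau\le\tau_1$. By (3.6),
$$R_{k+1}-\varepsilon\le R_k-\varepsilon-ce^{-\lambda t_k}\le(1-c/\bar V)(R_k-\varepsilon)=e^{-\lambda\tau_1}(R_k-\varepsilon).$$
Also $R_1-\varepsilon\le\bar V$. For $t_k\le T+1$ we conclude that
$$\tfrac c2e^{-\lambda t_k}\le R_k-\varepsilon\le\bar Ve^{-\lambda\tau(k-1)},$$
which is (3.5). □

We now describe how an admissible trajectory from $z$, called the *reference*, is copied from a nearby point $x$. The construction uses $(A_1)$–$(A_6)$ but not the boundedness of $V$.

Fix $T>0$ and $\delta\in(0,1]$ with
$$\delta+F\sigma(\delta)+F\sigma_C(\delta)<\beta,\qquad\sigma(\delta)\le1. \tag{3.7}$$
Let $\Psi=\Phi$. If $(T)$ holds and $\delta\le1/\kappa$, we may take $\Psi(r)=(F/\xi)re^{\kappa r}$ instead. Using the autonomous jump times of the reference, and $t_0=0$, define
$$r_0=|x-z|,\qquad r_{k+1}=G\,\Psi\big(e^{L(t_{k+1}-t_k)}r_k\big).$$
A nondecreasing function $\rho$ on $[0,\infty)$ is called a *majorant* if $\rho(T+1)\le\delta$ and
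$$e^{L(t-t_k)}r_k\le\rho(t)\qquad\text{whenever }k\ge0\text{ and }t_k\le t\le T+1. \tag{3.8}$$
Suppose that a majorant exists.

At the start of step $k$, the reference is at $z_k$ at its time $t_k<T$. The copy is at $x_k$, with $|x_k-z_k|\le r_k$. Initially $z_0=z$ and $x_0=x$.

The copy uses the control $u(t_k+\cdot)$ of the reference, regardless of its own elapsed time. After a time $s$ the distance is at most $e^{Ls}r_k\le\rho(t_k+s)$, by Gronwall's inequality. We stop at the first $s\ge0$ at which one of the following cases occurs, and denote the distance at that moment by $r'\le\delta$.

Case 1: one of the two points is in $S$. The other keeps flowing, with any control if it is the copy, and hits $S$ within time $\sigma(r')\le1$. By (3.1) and (3.7) it avoids $C$, so no controlled jump intervenes. The two hitting points are within $\Phi(r')\wedge\Psi(r')<\beta$ of each other. Hence both lie in $\Gamma$ or both lie in $A$.

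If they lie in $\Gamma$, the construction ends. If they lie in $A$, the reference jumps at $t_{k+1}\in[t_k+s,T+1]$, and the copy jumps with the same $v$. The new points satisfy $|x_{k+1}-z_{k+1}|\le G\Psi(r')\le r_{k+1}$. We go to step $k+1$ if $t_{k+1}<T$, and end otherwise.

Case 2: the reference makes a controlled jump from $z^*\in C$ to $z'$. By $(A_6)$ the copy reaches $C$ within time $\sigma_C(r')$, at a point within $r'+F\sigma_C(r')<\beta$ of $z^*$. It jumps to $z'$, and the construction ends.

Case 3: $t_k+s=T$ and neither of the above occurs. The construction ends.

There are finitely many steps, because the reference is admissible.

**Theorem 3:** Assume $(A_1)$–$(A_6)$ and that $V$ is bounded. If the reference satisfies (3.4) and $\rho$ is a majorant, then
$$V(x)-V(z)\le B\Big(e^{-\lambda T}+\int_0^\infty e^{-\lambda t}\mu(\rho(t)\wedge1)\,dt\Big), \tag{3.9}$$
where $B$ is independent of $x,z,T,\delta$ and $\rho$.

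**(Proof)** Put $\psi(t)=\mu(\rho(t)\wedge1)$. Let $J_k\ge0$ be the cost of the reference from $z_k$ on, discounted to time $t_k$, and put
$$E_k=e^{-\lambda t_k}\big(V(x_k)-J_k\big).$$
Let $\hat t_k\le T+1$ be the time of the reference at the end of step $k$. We claim that
$$E_k\le\int_{t_k}^{\hat t_k}e^{-\lambda t}\psi(t)\,dt+Be^{-\lambda\hat t_k}\psi(\hat t_k)+X_k. \tag{3.10}$$
Here $X_k=E_{k+1}$ if the step ends with an autonomous jump, $X_k=\bar Ve^{-\lambda T}$ in Case 3, and $X_k=0$ otherwise.

To prove this, apply (2.2) to step $k$ of the copy. During the common time $s$, the running costs differ by at most $\omega(\rho)\le\psi$. This gives the integral and settles Case 3.

In Case 1, the durations $s'$ of the copy's step and $s''$ of the reference's step both lie in $[s,s+\sigma(r')]$. Since $\sigma(r')\le1$,
$$|e^{-\lambda s'}-e^{-\lambda s''}|+\int_s^{s'}e^{-\lambda t}dt\le Be^{-\lambda s''}\sigma(r').$$
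As $K,C_a,h$ and $V$ are bounded, this controls the extra running cost and the change of discount. The two values of $C_a$, or of $h$, differ by at most $\omega(\Phi(r'))\le(1+F)\mu(r')$. Since $\sigma(r')\le\mu(r')\le\psi(\hat t_k)$, we get (3.10).

In Case 2, let $x^*$ be the position of the copy after the time $s$. The costs are nonnegative, so
$$V(x^*)\le\|K\|_\infty\sigma_C(r')+\omega\big(r'+F\sigma_C(r')\big)+C_c(z^*,z')+V(z').$$
The first two terms are at most $B\mu(r')$. The last two add up to at most the remaining cost of the reference. This proves the claim.

Now sum (3.10) over the steps. If the construction ends with $t_{k+1}\ge T$, use $E_{k+1}\le\bar Ve^{-\lambda T}$. Since $\psi$ is nondecreasing,
$$e^{-\lambda\hat t_k}\psi(\hat t_k)\le e^\lambda\int_{\hat t_k}^{\hat t_k+1}e^{-\lambda t}\psi(t)\,dt .$$
All the $\hat t_k$, except possibly the last, are autonomous jump times. By Theorem 2, each $t$ lies in at most $N_1+1$ of the intervals $[\hat t_k,\hat t_k+1]$. Finally $V(x)-V(z)\le E_0+\varepsilon$ by (3.4), and (3.9) follows. □

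We come to the main theorem.

**Theorem 4:** Assume $(A_1)$–$(A_6)$ and that $V$ is bounded. Let $x,z\in\Omega$ and $0<r=|x-z|\le\frac12$.

1) $V$ is uniformly continuous on $\Omega$.

2) If $(T)$ holds, put
$$\Lambda=L+\frac1\tau\log^+\frac{GF}{\xi},\qquad\alpha=\frac\lambda\Lambda. \tag{3.11}$$
Then
$$|V(x)-V(z)|\le B\,r^\alpha\int_r^1\frac{\mu(s)}{s^{1+\alpha}}\,ds. \tag{3.12}$$
In particular, if $\mu(s)=O(s^\theta)$ as $s\to0$ for some $\theta\in(0,1]$, then
$$|V(x)-V(z)|\le\begin{cases}B\,r^{\alpha\wedge\theta},&\alpha\ne\theta,\\ B\,r^{\alpha}\log(1/r),&\alpha=\theta.\end{cases} \tag{3.13}$$

3) If $\sigma(s)=O(s^{1/m})$ and $\mu(s)=O(s^\theta)$ as $s\to0$, for some $m>1$ and $\theta>0$, then
$$|V(x)-V(z)|\le B\,(\log(1/r))^{-\gamma},\qquad\gamma=\frac{\lambda\tau}{\log m}. \tag{3.14}$$

**(Proof)** By symmetry and boundedness, it is enough to estimate $V(x)-V(z)$ for small $r$. In each part we choose $T$ and a function $\rho$ that is a majorant for every reference satisfying (3.4).

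1) Take $\Psi=\Phi$. Choose $T$ large and $\delta$ small, so that $B(e^{-\lambda T}+\mu(\delta)/\lambda)$ is less than a given positive number. By (3.5), the number of indices with $t_k\le T+1$ is bounded independently of $z$. For these indices, $r_k$ is at most the $k$th iterate at $r$ of the map $s\mapsto G\Phi(e^{L(T+1)}s)$. This map is continuous and vanishes at $0$. So $\rho\equiv\delta$ is a majorant once $r$ is small, uniformly in $z$. Now apply (3.9).

2) Take $\Psi(s)=(F/\xi)se^{\kappa s}$ and $P=\max\{1,GF/\xi\}$. Choose $\delta$ satisfying (3.7) and $\kappa N_1\delta\le1-e^{-\Lambda}$. Put
$$\rho(t)=B_1re^{\Lambda t},\qquad B_1=eP^{N_0},$$
and define $T$ by $\rho(T+1)=\delta$. For small $r$ we have $T>0$.

Cut $[0,T+1]$ into unit intervals, starting from the right. Theorem 2 gives
$$\kappa\sum_{j\ge1,\ t_j\le T+1}\rho(t_j)\le\kappa N_1\delta\sum_{n\ge0}e^{-\Lambda n}\le1 .$$
Inequality (3.8) is clear for $k=0$. Suppose it holds for all indices below $k$. Then, for $t_k\le t\le T+1$,
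$$e^{L(t-t_k)}r_k\le re^{Lt}P^k\exp\Big(\kappa\sum_{j=1}^k\rho(t_j)\Big)\le e\,re^{Lt}P^{N_0+t/\tau}=\rho(t).$$
So $\rho$ is a majorant.

We have $e^{-\lambda T}=e^\lambda(B_1r/\delta)^\alpha$. The substitution $s=\rho(t)$ turns the integral in (3.9) into
$$\frac{(B_1r)^\alpha}{\Lambda}\int_{B_1r}^\infty\frac{\mu(s\wedge1)}{s^{1+\alpha}}\,ds .$$
The integral in (3.12) is bounded below by a positive constant, so it absorbs the terms of order $r^\alpha$. This proves (3.12), and (3.13) follows by integration.

3) Take $\Psi=\Phi$ and any $\delta$ satisfying (3.7). Choose $b\ge0$ with $G\Phi(s)\le e^bs^{1/m}$ on $[0,1]$. Put $\ell_k=\log(1/r_k)$. Whenever $e^{L(t_{j+1}-t_j)}r_j\le1$, we have
$$m^{j+1}\ell_{j+1}\ge m^j\ell_j-Lm^j(t_{j+1}-t_j)-bm^{j+1}. \tag{3.15}$$
Suppose (3.15) holds for all $j<k$, and let $t_k\le t\le T+1$. By (3.5), $m^j\le m^{N_0+s/\tau}$ for $j\le k$ and $s\ge t_j$. Summation gives
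$$m^k\big(\ell_k-L(t-t_k)\big)\ge\ell_0-L\int_0^tm^{N_0+s/\tau}ds-b\sum_{j=1}^km^j\ge\ell_0-B_2m^{t/\tau}, \tag{3.16}$$
with $B_2$ independent of $k$, $t$ and $T$.

Put $a=\frac12m^{-N_0}$. Choose $\varepsilon_0>0$ with $B_2\varepsilon_0\le\frac12$ and $e^{-a/\varepsilon_0}\le\delta$. Define $T$ and $\rho$ by
$$m^{(T+1)/\tau}=\varepsilon_0\ell_0,\qquad\rho(t)=\exp\big(-a\ell_0m^{-t/\tau}\big).$$
Then $T>0$ for small $r$, and $\rho(T+1)\le\delta$.

The right side of (3.16) is at least $\ell_0/2$. Dividing by $m^k\le m^{N_0+t/\tau}$ gives (3.8) for the index $k$. This in turn gives (3.15) for $j=k$, if $t_{k+1}\le T+1$. By induction, $\rho$ is a majorant.

Finally $e^{-\lambda T}=e^\lambda(\varepsilon_0\ell_0)^{-\gamma}$, and the substitution $s=\theta a\ell_0m^{-t/\tau}$ gives
$$\int_0^\infty e^{-\lambda t}\rho(t)^\theta dt\le\frac{\tau}{\log m}\,(\theta a\ell_0)^{-\gamma}\int_0^\infty s^{\gamma-1}e^{-s}ds .$$
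Since $\ell_0=\log(1/r)$, (3.9) yields (3.14). □

It remains to decide when $V$ is bounded.

**Theorem 5:** Assume $(A_1)$–$(A_6)$.

1) If $d(g(A,v),A)>0$ for some $v\in V_1$, then $V$ is bounded. In particular this holds if $d(A,D)>0$.

2) Suppose $g(A\times V_1)$ lies in a compact set $D_0\subset\Omega$. Then the following are equivalent:

- (a) an admissible trajectory starts from every point;
- (b) $V$ is finite everywhere;
- (c) $V$ is bounded and uniformly continuous.

**(Proof)** Consider the following property.

$(*)$ There is $b$ such that from every point there is a piece of trajectory, with finitely many jumps and cost at most $b$, that ends in $\Gamma$ or lasts at least one unit of time.

Concatenating such pieces gives $V\le b/(1-e^{-\lambda})+\|h\|_\infty$.

1) Always use $v$ and make no controlled jump. There are at most $1+F/d(g(A,v),A)$ jumps in $[0,1]$, so $(*)$ holds.

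2) Clearly (c) implies (b), and (b) implies (a). Assume (a). Fix $z\in D_0$ and an admissible reference from $z$. Let $n$ be the number of its autonomous jumps in $[0,3]$. Take $T=2$, $\Psi=\Phi$, and $\delta$ satisfying (3.7) and $(n+1)\sigma(\delta)\le1$. Then $\rho\equiv\delta$ is a majorant for all $x$ near $z$.

The copy makes at most $n$ autonomous jumps. It ends in $\Gamma$, or lasts at least $2-(n+1)\sigma(\delta)\ge1$, or joins the reference at the destination of the reference's first controlled jump. In the last case let it follow the reference for one more unit of time, or until $\Gamma$ is reached. In all cases its cost is bounded independently of $x$.

By compactness, the pieces required in $(*)$ exist from all points of $D_0$, with a common $b$. From an arbitrary point, flow until time $1$ or until $S$ is hit. If $A$ is hit, jump into $D_0$ and append such a piece. Thus $(*)$ holds, and Theorem 4 gives (c). □

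**Corollary:** Assume the hypotheses $(A_1)$–$(A_{12})$ of [15], with their constants $\beta$ and $\xi_0$. As in [4, 10], the bounds are understood to be uniform in the mode and the lower bound of the jump costs to be positive. Then $V$ is bounded and uniformly continuous on $\overline{\Omega\setminus\Gamma}$, so its lower semicontinuity on $\partial\Gamma$ is automatic. If moreover $h$ and $C_c(\cdot,y')$ are $\theta$-Hölder, uniformly in $y'$, then (3.13) holds on $\overline{\Omega\setminus\Gamma}$ with
$$\alpha=\frac{\lambda}{L+\frac F\beta\log^+\frac{GF}{2\xi_0}} .$$

**(Proof)** The transversality conditions of [15] give $(T)$ and its analogue for $C$, with $\xi=2\xi_0$. So $\sigma$ and $\sigma_C$ are linear.

Since $D\cap\Gamma=\emptyset$, only the values of $h$ on the compact set $\partial\Gamma$ affect $V$ on $\overline{\Omega\setminus\Gamma}$. We may therefore replace $h$ by a bounded extension of $h|_{\partial\Gamma}$ with the same concave modulus. Now apply Theorems 5 and 4 with $\tau=\beta/F$. □

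*Remark 2. In [15], $h$ is only assumed continuous, which is not enough for Hölder continuity. Let $\Gamma$ be the closed unit disc in $\mathbb R^2$, $A=C=\emptyset$, $K=0$ and $f(x)=-x/\max\{|x|,\frac12\}$. Then $V(x)=e^{-\lambda(|x|-1)}h(x/|x|)$ outside $\Gamma$. So the modulus of the costs has to appear in (3.12).*

## 4. Sharpness of the assumptions and of the exponents

We first show that the two conditions on hitting times cannot be weakened.

**Theorem 6:** Let $\Omega,A,C,\Gamma$ and $f$ be as in $(A_1)$ and $(A_2)$. Suppose that $(A_5)$ or $(A_6)$ fails, however small $\beta$ is taken. After adding one mode consisting of a single target point, one can choose $D$, $g$ and the costs so that $(A_1)$–$(A_4)$ hold and $V$ is bounded but not uniformly continuous.

**(Proof)** Let $D$ consist of the new point, with $h=0$ there. Every jump then ends the trajectory.

If $(A_5)$ fails, there are $t_*>0$, $x_n$ and $u_n$ with $d(x_n,S)\to0$ and $t(x_n,u_n)\ge t_*$. Take $K=0$, $C_a=C_c=1$, and $h=1$ on the original target. Then $V=1$ on the original set $S$, while $V(x_n)\le e^{-\lambda t_*}$.

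If $(A_6)$ fails, there are $t_*>0$ and points $x_n$ with $d(x_n,C)\to0$ from which $C$ cannot be reached before time $t_*$. Take $K=2\lambda$, $C_a=2$, $C_c=1$, and $h=2$ on the original target. A trajectory in an original mode costs $2-e^{-\lambda t}$ if it makes a controlled jump at time $t$, and $2$ otherwise. So $V=1$ on $C$, while $V(x_n)\ge2-e^{-\lambda t_*}$. □

Next we show that the exponents in Theorem 4 are the best possible. The examples have no controls, and $\Omega=\mathbb R^2$, $C=\Gamma=\emptyset$. A second mode containing a target can be added without affecting them.

**Theorem 7:** 1) Let $\lambda,L,F,G,\tau>0$ and $0<\xi<F$. Let $\alpha'>\alpha$, with $\alpha$ given by (3.11). There is a system with Lipschitz costs, satisfying $(A_1)$–$(A_6)$ and $(T)$ with these constants, for which
$$\limsup_{x\to0}\frac{|V(x)-V(0)|}{|x|^{\alpha'}}=\infty .$$
In this system $A$ is compact with smooth boundary, $d(A,D)\ge F\tau$, and $\tau_1=\tau$ for a suitable bound $\bar V$.

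2) Let $\lambda,\tau>0$ and $m>1$. There is a system with Lipschitz costs and bounded $V$, satisfying $(A_1)$–$(A_6)$ with $\sigma(s)=O(s^{1/m})$ and $\tau_0=\tau$, for which
$$\limsup_{x\to0}|V(x)-V(0)|\,(\log(1/|x|))^{\lambda\tau/\log m}>0 .$$

**(Proof)** In both parts $K=0$, and $C_a$ is either $1$ or $1+|g(x)|$. The set $D$ lies on the vertical axis. The trajectory from $(0,s)\in D$ returns to $D$ at a point $(0,\Pi(s))$, with $\Pi(0)=0$. The two value functions differ at $(0,s)$ by
$$W(s)=\sum_{k\ge1}e^{-\lambda t_k}|\Pi^k(s)|,\qquad W(0)=0 .$$
It suffices to prove each assertion for $W$, since it then holds for at least one of the two value functions.

1) Choose $0<L'<L$, $\xi<\xi'<F'<F$ and $b>F\tau$ such that, with $\tau'=b/F'$,
$$\Lambda':=L'+\frac1{\tau'}\log\frac{GF'}{\xi'}>\frac\lambda{\alpha'} .$$
If $GF>\xi$, this holds when the primed numbers are close to the unprimed ones. Otherwise it holds when $L'$ is close to $L$ and $b$ is large. Then choose $R$ so large that $L'+2F'/R\le L$ and $\Lambda'-F'/R>\lambda/\alpha'$.

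Put $o=(b+R,0)$ and $p=(b,0)$. Define $a>0$ by $\sqrt{1+a^2}=F'/\xi'$, and let $\nu=(-a,1)/\sqrt{1+a^2}$. For small $\varepsilon>0$, let $\chi$ be the projection of $\mathbb R$ onto $[-\varepsilon,\varepsilon]$. Let $\varphi$ be smooth and supported in $[-\varepsilon,\varepsilon]$, with $\varphi(0)=0$ and $|\varphi'|\le\varphi'(0)=a$. Define
$$f(x)=-F'\frac{x-o}{\max\{|x-o|,R/2\}}+\big(0,L'\chi(x_2)\big),\qquad A=\{x:|x-o|\le R+\varphi(x_2)\},$$
$$D=\{0\}\times[-\varepsilon,\varepsilon],\qquad g(x)=\big(0,\chi(G\,\nu\cdot(x-p))\big).$$
Then $f$ is $L$-Lipschitz and $g$ is $G$-Lipschitz. For small $\varepsilon$ we have $|f|\le F$ and $d(A,D)\ge b-a\varepsilon>F\tau$.

The outward unit normal $\eta$ of $A$ has the direction of $n-(0,\varphi'(x_2))$, where $n=(x-o)/|x-o|$. Wherever $\varphi'\ne0$ on $\partial A$, we have $n_2=O(\varepsilon)$. Hence $f\cdot\eta\le-\xi'+O(\varepsilon)\le-\xi$, and $(T)$ holds.

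For small $\varepsilon$, both value functions satisfy
$$V\le\frac{1+\varepsilon}{1-e^{-\lambda(b-a\varepsilon)/F}}\le\frac1{1-e^{-\lambda\tau}}=:\bar V .$$
With $c=1$ this gives $\tau_1=\tau$.

The trajectory from $0$ runs along the horizontal axis and hits $A$ transversally at $p$, at time $\tau'$. The field is smooth near this segment. So the hitting time, the hitting point and $\Pi$ are smooth near $s=0$.

On the segment, $f_2=\partial_1f_2=0$ and $\partial_2f_2\ge L'-F'/R$. By the variational equation, the second coordinate of the hitting point has derivative at least $e^{(L'-F'/R)\tau'}$ at $s=0$. The derivative of the hitting point is a multiple of $\nu$, the unit tangent to $\partial A$ at $p$, and $\nu_2=\xi'/F'$. Therefore
$$\Pi'(0)\ge\frac{GF'}{\xi'}e^{(L'-F'/R)\tau'}=e^{(\Lambda'-F'/R)\tau'}>e^{\lambda\tau'/\alpha'} .$$

So we can choose $Q>1$ and $\tau''>\tau'$ with $Q<\Pi'(0)$ and $\alpha'':=\lambda\tau''/\log Q<\alpha'$. On some interval $[0,s_0]$ we have $\Pi(s)\ge Qs$, and the return time is at most $\tau''$.

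For $0<s<s_0$, the first $k$ with $\Pi^k(s)>s_0$ satisfies $k\le1+\log(s_0/s)/\log Q$. Hence
$$W(s)\ge s_0e^{-\lambda\tau''k}\ge s_0e^{-\lambda\tau''}(s/s_0)^{\alpha''},$$
which proves 1).

2) Let $\varphi(s)=\operatorname{sign}(s)|s|^{1/m}$, and let $\chi$ be the projection of $\mathbb R$ onto $[0,1]$. Define
$$f=(1,0),\quad A=\{x_1\ge\tau+\varphi(x_2)\},\quad D=\{0\}\times[0,1],\quad g(x)=(0,\chi(x_1-\tau)).$$
The hitting time from $x\notin A$ is $\tau+\varphi(x_2)-x_1$. So $(A_5)$ holds with $\sigma(s)=s+2s^{1/m}$. Also $\tau_0=\tau$, which makes $V$ bounded.

Here $\Pi(s)=s^{1/m}$, and the return time is $\tau+s^{1/m}$. For $s=\exp(-m^k)$ we get $\Pi^k(s)=e^{-1}$ and $t_k\le k\tau+b$, where $b=\sum_{j\ge0}\exp(-m^j)<\infty$. Thus
$$W(s)\ge e^{-1-\lambda b}e^{-\lambda\tau k}=e^{-1-\lambda b}(\log(1/s))^{-\lambda\tau/\log m}. \qquad\square$$

*Remark 3. The systems in 1) are smooth near $\partial A$ except for the Lipschitz truncation $\chi$, and they meet the three requirements of [10, 15] recalled in the introduction. For $\xi<F$ and $\mu(s)=O(s)$, the number $\Lambda$ is therefore the exact threshold: $V$ is Lipschitz if $\lambda>\Lambda$, and may fail to be so for each $\lambda<\Lambda$. In 2), for an odd integer $m$, $\partial A$ is the analytic curve $x_2=(x_1-\tau)^m$. So one tangential crossing of a smooth boundary can destroy Hölder continuity.*

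## 5. Dynamic programming principle and the quasi-variational inequality

For a bounded function $w$ on $\Omega$, put
$$Mw(x)=\inf_{v\in V_1}\{w(g(x,v))+C_a(x,v)\},\qquad Nw(x)=\inf_{y'\in D}\{w(y')+C_c(x,y')\}.$$
Let $\widehat Mw$ equal $Mw$ on $A$ and $h$ on $\Gamma$. By $(A_4)$, $Nw$ is continuous on $C$. Since $V_1$ is compact, $\widehat M$ preserves upper and lower semicontinuity.

With $H(x,p)=\max_{u\in U}\{-f(x,u)\cdot p-K(x,u)\}$, the quasi-variational inequality is
$$\begin{cases}w=\widehat Mw&\text{on }S,\\ \max\{w-Nw,\ \lambda w+H(x,Dw)\}=0&\text{on }C,\\ \lambda w+H(x,Dw)=0&\text{on }O\setminus C.\end{cases} \tag{5.1}$$
As in [4, 5], the condition on $\partial O$ is taken in the relaxed sense. Test functions $\phi$ are $C^1$, and extrema are relative to $\Omega$.

A bounded upper semicontinuous $w$ is a *subsolution* if:

- $w\le Nw$ on $C$, and $w\le\widehat Mw$ on $S\setminus\partial O$;
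- at each local maximum $x$ of $w-\phi$, we have $\lambda w(x)+H(x,D\phi(x))\le0$, unless $x\in S$ and $w(x)\le\widehat Mw(x)$.

A bounded lower semicontinuous $w$ is a *supersolution* if:

- $w\ge\widehat Mw$ on $S\setminus\partial O$;
- at each local minimum $x$ of $w-\phi$, we have $\lambda w(x)+H(x,D\phi(x))\ge0$, unless $x\in S$ and $w(x)\ge\widehat Mw(x)$, or $x\in C$ and $w(x)\ge Nw(x)$.

A *solution* is both a subsolution and a supersolution.

**Theorem 8:** Assume $(A_1)$–$(A_6)$. If $V$ is bounded, it is a solution of (5.1).

**(Proof)** $V$ is continuous by Theorem 4. Its definition gives $V=\widehat MV$ on $S$ and $V\le NV$ on $C$. For $x\in O$ and small $t>0$, (2.2) gives
$$V(x)\le\inf_{u\in\mathcal U}\Big\{\int_0^te^{-\lambda s}K(y_x(s,u),u(s))\,ds+e^{-\lambda t}V(y_x(t,u))\Big\}. \tag{5.2}$$

Suppose $x\notin C$ or $V(x)<NV(x)$. By continuity there is $\varepsilon>0$ with $NV\ge V+\varepsilon$ at all points of $C$ near $x$. For small $t$, (2.2) then shows that a trajectory from $x$ which jumps during $[0,t]$ costs at least $V(x)+\varepsilon e^{-\lambda t}$. Such trajectories can be ignored in the infimum defining $V(x)$, so equality holds in (5.2).

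By the usual computation [3, Proposition III.2.8], (5.2) gives the subsolution inequality, and equality in (5.2) gives the supersolution inequality. □

## 6. Uniqueness

The doubling argument below follows [4, Theorem 4.1], which also covers unbounded solutions. There the boundary condition is recovered from transversality. Here it is recovered from $(A_5)$, which makes every point of $\partial O$ a strict egress point in the sense of Ważewski [16].

**Theorem 9:** Assume $(A_1)$–$(A_6)$. If $w_1$ is a subsolution and $w_2$ a supersolution of (5.1), then $w_1\le w_2$. Moreover, (5.1) has a bounded solution if and only if $V$ is bounded, and then $V$ is the only one.

**(Proof)** We first treat the boundary.

**Lemma 1:** $w_1\le\widehat Mw_1$ and $w_2\ge\widehat Mw_2$ on all of $S$.

**(Proof of lemma)** Fix $p\in\partial O$, in the mode $i$. Extend $f$ to a bounded continuous map on $\mathbb R^{d_i}\times U$, uniformly Lipschitz in the state. This can be done componentwise, by McShane's formula and truncation. We use two known facts about the inclusion
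$$\dot y\in\operatorname{co}f(y,U). \tag{6.1}$$

(R) On a compact time interval, every solution of (6.1) is a uniform limit of solutions of $\dot y=f(y,u(t))$, $u\in\mathcal U$, with the same initial point [2, Chapter 2, Section 4].

(M) Let $\psi$ be bounded and lower semicontinuous, and let $b\in\mathbb R$. Suppose $\min_uf(x,u)\cdot D\phi(x)\le b$ whenever $\psi-\phi$ has a local minimum at a point $x$ near $p$. Then some solution of (6.1) from $p$ satisfies $\psi(y(t))\le\psi(p)+bt$ for small $t$. This is [8, Chapter 4, Theorem 6.1], applied to $\psi(x)-bt$.

First we show that a solution of $\dot y=f(y,u)$ with $y(t)\in O$ lies in $O$ on all of $[0,t]$. Otherwise let $s_0<t$ be the last time it is outside $O$. Then $y(s_0)\in S$, and $(A_5)$ gives $t-s\le\sigma(F(s-s_0))$ for $s$ slightly larger than $s_0$. This fails as $s\downarrow s_0$.

Next we show that every solution of (6.1) from $p$ satisfies
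$$y(t)\notin\overline O\qquad\text{for all }t>0. \tag{6.2}$$
Suppose $y(t)\in\overline O$. Apply (R) backwards from $y(t)$, and then move the end point slightly into $O$. By Gronwall's inequality we get ordinary trajectories on $[0,t]$ that end in $O$ and start at points $p_n\to p$. They lie in $O$, so $t\le\sigma(|p_n-p|)\to0$. This contradiction proves (6.2).

Now suppose $w_2(p)<k<\widehat Mw_2(p)$. Take a ball around $p$ that misses $C$ and in which $\widehat Mw_2>k$ on $S$. Let $\psi=w_2\wedge k$ on $\Omega_i$ and $\psi=k$ elsewhere. Then $\psi$ is lower semicontinuous, and $\psi=k$ at the points of the ball outside $\overline O$.

Let $\psi-\phi$ have a local minimum at a point $x$ of the ball. If $\psi(x)=k$, then $\phi$ has a local maximum at $x$, so $D\phi(x)=0$. If $\psi(x)<k$, then $w_2-\phi$ has a local minimum at $x$, and neither exception in the definition of a supersolution applies. In both cases the hypothesis of (M) holds with $b=\lambda\|w_2\|_\infty+\|K\|_\infty$.

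By (M) and (6.2), $k\le w_2(p)+bt$ for all small $t>0$, which is impossible.

If $w_1(p)>k>\widehat Mw_1(p)$, argue in the same way with $\psi=(-w_1)\wedge(-k)$, extended by $-k$. At a local minimum $x$ of $\psi-\phi$ with $\psi(x)<-k$, the function $w_1+\phi$ has a local maximum. So $f(x,u)\cdot D\phi(x)\le b$ for all $u$, and (M) again gives a contradiction. □

Fix $\nu\in(0,1)$ and put $w=\nu w_1$. Since $K,h\ge0$, we have $w\le h$ on $\Gamma$, and $\lambda w+H(x,Dw)\le0$ in $O$ in the viscosity sense. Also
$$w\le Mw-(1-\nu)c\ \text{ on }A,\qquad w\le Nw-(1-\nu)c\ \text{ on }C. \tag{6.3}$$

Suppose $\Delta=\sup(w-w_2)>0$. Put $\Delta'=\max\{\Delta/2,\ \Delta-(1-\nu)c\}$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Choose a mode $i$ and $k>0$ such that $kF<\lambda\Delta/2$ and $\sup_{\Omega_i}(w-w_2-k\langle\cdot\rangle)>\Delta'$. Let $(x_\varepsilon,y_\varepsilon)$ maximize
$$w(x)-w_2(y)-\frac{|x-y|^2}{2\varepsilon}-k\langle x\rangle$$
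on $\Omega_i\times\Omega_i$. By the standard penalization argument [9, Section 3], along a sequence $\varepsilon\to0$ we have
$$x_\varepsilon,y_\varepsilon\to x_0,\qquad\frac{|x_\varepsilon-y_\varepsilon|^2}{\varepsilon}\to0,\qquad w(x_\varepsilon)\to w(x_0),\qquad w_2(y_\varepsilon)\to w_2(x_0),$$
and $w(x_0)-w_2(x_0)>\Delta'$.

Note that $Mw-Mw_2\le\Delta$ and $Nw-Nw_2\le\Delta$. By (6.3) and Lemma 1, $x_0\notin S$, and $w_2(x_0)<Nw_2(x_0)$ if $x_0\in C$. So both differential inequalities apply at $x_\varepsilon$ and $y_\varepsilon$ for small $\varepsilon$. Subtracting them gives
$$\lambda\big(w(x_\varepsilon)-w_2(y_\varepsilon)\big)\le L\frac{|x_\varepsilon-y_\varepsilon|^2}\varepsilon+\omega(|x_\varepsilon-y_\varepsilon|)+kF .$$
In the limit $\lambda\Delta/2\le kF$, a contradiction. Hence $\nu w_1\le w_2$, and letting $\nu\to1$ gives $w_1\le w_2$.

In view of Theorem 8, it remains to show that $V$ is bounded if a bounded supersolution $w_2$ exists. Fix $b>c+e^\lambda(\|w_2\|_\infty+1)$. Add a mode consisting of one target point with $h=0$, and add this point to $D$. Add to $V_1$ an isolated control that sends $A$ to this point. Let every jump to the new point cost $b$.

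The enlarged system satisfies $(A_1)$–$(A_6)$. Its value function $V^b$ is bounded by Theorem 5, part 1). By Theorem 8, its restriction to $\Omega$ is a subsolution of the original inequality (5.1). Hence $V^b\le w_2$ on $\Omega$.

So from every point of $\Omega$ the enlarged system has an admissible trajectory of cost at most $\|w_2\|_\infty+1$. By the choice of $b$, it makes none of the new jumps during $[0,1]$. The original system therefore has property $(*)$ from the proof of Theorem 5, and $V$ is bounded. □
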